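\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\ind}{\mathbf{1}}
\newcommand{\qed}{\hfill\rule{2mm}{2mm}\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\step}[1]{\smallskip\emph{\underline{Step #1}}}
\numberwithin{equation}{section}

\begin{document}
\title{\bf Necessary and Sufficient Conditions for Nearest Neighbour Regression and Classification of Inhomogeneous Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We determine when the $k$-nearest neighbour rule attains the Bayes risk, on average over time, for independent data with changing distributions. If the covariates have densities, the rule is consistent for every bounded measurable regression function exactly when the Ces\`aro averages of the densities are tight and uniformly integrable. When this fails, no rule has that property. For general distributions the answer is geometric: the rule is consistent for all sequences whose averaged laws converge setwise to $\nu$ if and only if $\nu$ satisfies a weak doubling condition. Some measures on the real line violate this condition, so Stone's theorem does not extend to all independent, asymptotically mean stationary data. We also compute the minimax excess classification error for every sequence of atomless laws, and close with applications to wireless networks.
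\end{abstract}

\section{Introduction}

Stone's theorem~\cite{stone} says that the $k$-nearest neighbour ($k$-NN) rule is consistent for independent and identically distributed (i.i.d.) data in $\R^d$, whatever the law of the covariates and however rough the regression function. See~\cite{dev} for the classical theory and~\cite{gpww} for recent work. Ganesan~\cite{gan} considered independent data with different laws and measured the error by its average over time. He proved consistency of $k$-NN regression when the regression function is uniformly continuous and the averaged densities converge uniformly to a uniformly continuous density. He asked for converses, and for the loss in performance when such assumptions are relaxed.

Under smoothness assumptions on the regression function, nearest neighbours tolerate essentially arbitrary sampling~\cite{kp}. Measurable functions are harder. Hanneke~\cite{han} and Blanchard~\cite{bla} characterized the processes for which \emph{some} rule learns every measurable function, and noisy responses are treated in~\cite{han2,bj} by aggregating experts. Support vector machines with process-dependent tuning are consistent under a law of large numbers~\cite{shs}. The $k$-NN rule itself can fail on a learnable process, even one with convergent relative frequencies~\cite{bla}; that example is strongly dependent. The positive results of Dasgupta and So~\cite{ds} and Bhattacharjee, So and Dasgupta~\cite{bsd} for measurable functions require the conditional laws of the individual covariates to be uniformly absolutely continuous. This is a condition at every time, and it does not follow from Ganesan's condition on averages.

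We show that for independent data the question is decided by the averaged laws and by one geometric property.
\begin{itemize}
\item For covariates with densities, the unmodified $k$-NN rule learns every measurable function whenever any rule does. This happens exactly when the averaged densities are tight and uniformly integrable (Theorem~\ref{thm_dens}).
\item For averaged laws dominated by, or converging setwise to, a general measure $\nu$, consistency is guaranteed if and only if $\nu$ is \emph{doubling in probability} (Theorem~\ref{thm_main}). No such restriction appears for i.i.d.\ data in $\R^d$.
\item The moving window rule needs no doubling condition. For atomless laws, the minimax excess classification error is exactly half of the mass that escapes domination (Theorem~\ref{thm_class}).
\end{itemize}
The criterion for the existence of some consistent rule is a specialization of the theory in~\cite{han,bla}. Our main contribution is the necessary and sufficient condition for the $k$-NN rule.

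Section~\ref{sec_reg} states and proves the two theorems on $k$-NN regression. Section~\ref{sec_class} treats classification, and Section~\ref{sec_conc} gives applications and open questions.

\section{Regression of Inhomogeneous Data}\label{sec_reg}

Let $(X_i,Y_i)$, $i\ge1$, be independent pairs with $X_i\in\R^d$ and $|Y_i|\le1$. Write $\mu_i$ for the law of $X_i$, and put
\[
\bar\mu_n:=\frac1n\sum_{i=1}^n\mu_i,\qquad h_i(x):=\E(Y_i\mid X_i=x).
\]
We call the responses \emph{stable} if there is a Borel function $h:\R^d\to[-1,1]$ with
\begin{equation}\label{stable}
\frac1n\sum_{i=1}^n\int|h_i-h|\,d\mu_i\longrightarrow0.
\end{equation}
This includes the case where all $h_i$ are equal, with noise whose law may change with $i$. The responses are \emph{noiseless binary} if $Y_i=\ind(X_i\in H)$ for a Borel set $H$.

A regressor computes an estimate $Z_t$ from $(X_i,Y_i)_{i<t}$ and $X_t$. It is \emph{consistent} if
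\[
\frac1n\sum_{t=1}^n\Big[\E(Y_t-Z_t)^2-\E(Y_t-h_t(X_t))^2\Big]=\frac1n\sum_{t=1}^n\E(Z_t-h_t(X_t))^2\longrightarrow0.
\]
It is \emph{strongly consistent} if in addition $n^{-1}\sum_{t\le n}(Z_t-h_t(X_t))^2\to0$ a.s.

The $k$-NN regressor averages $Y_i$ over the set $\cN_t$ of the $k_t$ indices $i<t$ for which $|X_i-X_t|$ is smallest. Ties are broken in favour of later indices. If $k_t\ge t$ we put $\cN_t=\emptyset$ and $Z_t=0$. A sequence $\{k_n\}$ of positive integers is \emph{admissible} if it is nondecreasing, $k_n\to\infty$ and $k_n/n\to0$. It is \emph{regular} if also $\sup_n k_{2n}/k_n<\infty$, as for $k_n=\lceil n^\alpha\rceil$ with $0<\alpha<1$.

\begin{theorem}\label{thm_dens}
Suppose that $X_i$ has density $f_i$, let $\bar f_n:=n^{-1}\sum_{i\le n}f_i$, and let $\{k_n\}$ be admissible. The following are equivalent.
\begin{enumerate}[(i)]
\item The averages are tight and uniformly integrable, that is,
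\[
\lim_{M\to\infty}\limsup_{n\to\infty}\int_{\{\bar f_n>M\}\cup\{|x|>M\}}\bar f_n(x)\,dx=0.
\]
\item The $k$-NN regressor is strongly consistent for all stable responses.
\item Some regressor, which may depend on $\{f_i\}$, is consistent for all noiseless binary responses.
\end{enumerate}
\end{theorem}

By Scheff\'e's lemma, the condition of~\cite{gan} implies (i). Condition (i) asks for neither convergence nor continuity. Proposition~\ref{prop_mono} below shows that monotonicity of $\{k_n\}$ cannot be omitted.

For general laws, fix a probability measure $\nu$ on $\R^d$ and define
\begin{equation}\label{omega}
\omega_n(\delta):=\sup_{\nu(A)\le\delta}\bar\mu_n(A),\qquad
\omega(\delta):=\limsup_n\omega_n(\delta),\qquad
\Delta:=\lim_{\delta\downarrow0}\omega(\delta).
\end{equation}
We say that $\nu$ \emph{dominates $\{\mu_i\}$ on average} if $\Delta=0$. This holds whenever $\bar\mu_n\to\nu$ setwise, that is, on every Borel set. Indeed, if $\Delta>0$, there are $n_j\to\infty$ and $A_j$ with $\nu(A_j)\le2^{-j}$ and $\bar\mu_{n_j}(A_j)\ge\Delta/2$. Then $A=\bigcup_{j\ge J}A_j$ has arbitrarily small $\nu$-measure, while $\limsup_n\bar\mu_n(A)\ge\Delta/2$. Together with the strong law, the same argument shows that for independent data our notion coincides with the ergodic domination of~\cite{ds}.

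Let $B(x,r)$ denote the closed ball. For $0<m<1$ let, as in~\cite{cd},
\[
r_m(x):=\inf\{r\ge0:\nu(B(x,r))\ge m\}.
\]
This radius is nondecreasing in $m$, is $1$-Lipschitz in $x$, and is positive if $x$ is not an atom of $\nu$. Moreover
\begin{equation}\label{mass}
\nu(B(x,r))\ge m\quad\text{if and only if}\quad r\ge r_m(x).
\end{equation}
We call $\nu$ \emph{doubling in probability} if
\begin{equation}\label{dip}
\lim_{L\to\infty}\limsup_{m\downarrow0}\nu(E(L,m))=0,\qquad\text{where }E(L,m):=\{x:r_{Lm}(x)<2r_m(x)\}.
\end{equation}
In words, around most points, doubling the radius of a ball of small mass $m$ multiplies its mass by a bounded factor. We call $\nu$ \emph{pointwise doubling} if $\limsup_{r\downarrow0}\nu(B(x,2r))/\nu(B(x,r))<\infty$ for $\nu$-a.e.\ $x$.

\begin{theorem}\label{thm_main}
Let $\nu$ be any probability measure on $\R^d$ and let $\{k_n\}$ be regular. The following are equivalent.
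\begin{enumerate}[(a)]
\item $\nu$ is doubling in probability.
\item Whenever $\nu$ dominates $\{\mu_i\}$ on average, the $k$-NN regressor is strongly consistent for all stable responses.
\item Whenever $\bar\mu_n\to\nu$ setwise and $\bar\mu_n\le C\nu$ for some constant $C$ and all $n$, the $k$-NN regressor is consistent for all noiseless binary responses.
\end{enumerate}
If $\nu$ is pointwise doubling, then (b) holds for every admissible $\{k_n\}$. If (a) fails, then (c) fails for every admissible $\{k_n\}$.
\end{theorem}

By the differentiation theorem for measures, the pointwise doubling measures include those with a density, those with a density on a smooth submanifold, the discrete measures, and countable mixtures of these. On the other hand, (a) can fail in dimension one.

\begin{example}\label{ex}\rm
Start from $[0,1]$. At level $j\ge1$, give each interval of the previous level $2j$ children of equal mass $m_j$. When the parent is rescaled to $[0,1]$, the children are $[3^{-i},3^{-i}+\ell]$ for $1\le i\le2j$, where $\ell=3^{-2j-3}$. Let $\nu$ be the limit measure. If $x$ lies in child $i\le j$, then in the rescaled units
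\[
r_{2m_j}(x)\ge\tfrac23\,3^{-i}-\ell\qquad\text{and}\qquad r_{jm_j}(x)\le3^{-i}+\ell<2r_{2m_j}(x).
\]
Hence $\nu(E(j/2,2m_j))\ge1/2$ for all $j\ge2$. Since $E(L,m)$ decreases with $L$, (\ref{dip}) fails.
\end{example}

We use the following deviation estimate throughout. For each $n$ let $U_{t,n}$, $t\le n$, be random Borel sets such that $\ind(x\in U_{t,n})$ is a measurable function of $(x,X_1,\dots,X_{t-1})$. The variables $\ind(X_t\in U_{t,n})-\mu_t(U_{t,n})$ are bounded martingale differences. By the Azuma--Hoeffding inequality and the Borel--Cantelli lemma, a.s.\ for all large $n$,
\begin{equation}\label{dev}
\#\{t\le n:X_t\in U_{t,n}\}\le\sum_{t\le n}\mu_t(U_{t,n})+n^{2/3}
\le n\,\omega_n\Big(\nu\Big(\bigcup_{t\le n}U_{t,n}\Big)\Big)+n^{2/3}.
\end{equation}
In particular, the visits to a fixed set $A$ have upper density at most $\omega(\nu(A))$ a.s.

Stone's proof exchanges the test point with a data point, which is not possible here. The following lemma takes the place of that step. It is an influence bound of the kind introduced in~\cite{ds} for $k=1$ under domination at every time. Put
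\[
W_t(S):=\frac{|\cN_t\cap S|}{\max(1,|\cN_t|)}.
\]
A \emph{marking} is an increasing sequence of random sets $S_t\subseteq\{1,\dots,t-1\}$, where $S_t$ is determined by $X_1,\dots,X_{t-1}$.

\begin{lemma}\label{lem_inf}
Let $\nu$ dominate $\{\mu_i\}$ on average. Suppose either that $\nu$ is doubling in probability and $\{k_n\}$ is regular, or that $\nu$ is pointwise doubling and $\{k_n\}$ is admissible. Then the nearest neighbour sets have the following property.
\begin{enumerate}
\item[(S1)] For every $\epsilon>0$ there is $\delta>0$ such that every marking with $\limsup_n|S_n|/n\le\delta$ a.s.\ satisfies $\limsup_n n^{-1}\sum_{t\le n}W_t(S_t)\le\epsilon$ a.s.
\end{enumerate}
\end{lemma}

\emph{Proof of Lemma~\ref{lem_inf}}: Fix $0<\epsilon<1$ and call a time $t$ \emph{spoiled} if $W_t(S_t)>\epsilon$. Choose $\eta>0$ with $\omega(2\eta)<\epsilon$. Let $\cA$ be the set of atoms of $\nu$, and let $F\subseteq\cA$ be finite with $\nu(\cA\setminus F)\le\eta$. We first find a large set on which $\nu$ doubles at all the relevant scales. We then count, in turn, the times with distant neighbours, the spoiled times with close neighbours, and the spoiled times at atoms.

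\step1: Define
\[
G(L,m):=\{x\notin\cA:\ 8r_{m/L}(x)\le r_m(x)\le r_{Lm}(x)/8\}.
\]
We claim that there is $L\ge1$ such that, for every $M\ge1$ and all large $n$, some bounded Borel set $G_n$ satisfies
\begin{equation}\label{good}
\nu(G_n^c\setminus\cA)\le\eta\qquad\text{and}\qquad G_n\subseteq G(L,Mk_t/n)\ \text{ for all }\epsilon n\le t\le n.
\end{equation}
It is important that $L$ does not depend on $M$.

Assume first (\ref{dip}) and regularity. A non-atom outside $G(\ell^3,m)$ belongs to one of the six sets $E(\ell,\ell^im)$, $-3\le i\le2$. So there is $L_0$ with $\nu(G(L_0,m)^c\setminus\cA)\le\eta/3$ for all small $m$. Regularity gives $C=C(\epsilon)\ge1$ with $k_n\le Ck_t$ for $\epsilon n\le t\le n$. Put $m=Mk_n/n$, which tends to zero, and $L=CL_0$. Let $G_n$ be the intersection of $G(L_0,m/C)$, $G(L_0,m)$ and a ball of measure at least $1-\eta/3$. For $m/C\le m'\le m$ we have on $G_n$
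\[
8r_{m'/L}\le8r_{m/(CL_0)}\le r_{m/C}\le r_{m'}\le r_m\le r_{L_0m}/8\le r_{Lm'}/8,
\]
which proves (\ref{good}).

Now assume pointwise doubling. For a.e.\ non-atom $x$ we have $r_m(x)\to0$ as $m\to0$, and there is $C(x)$ such that for all small $m$,
\[
\nu(B(x,8r_m(x)))\le C(x)\,\nu(B(x,r_m(x)/2))<C(x)m.
\]
By (\ref{mass}), $x\in G(C(x),m)$ for all small $m$. The sets $\bigcap_{m\le L^{-2}}G(L,m)$, $L=2,3,\dots$, therefore increase to almost all of $\cA^c$. They are Borel because each $r_m$ is continuous. One of them, intersected with a large ball, serves as $G_n$.

From now on put
\[
M:=L/\epsilon,\qquad m_t:=Mk_t/n,\qquad \delta:=\min\Big(\frac{\epsilon^2}{2},\frac{\epsilon\eta}{LM}\Big).
\]
We take $n$ so large that $|S_n|\le2\delta n$, and we consider only times $t\in[\epsilon n,n]$. Let $\rho_t:=r_{m_t}(X_t)$ and $R_t:=\max_{i\in\cN_t}|X_i-X_t|$.

\step2: We show that at most $\epsilon n$ times satisfy $X_t\in G_n$ and $R_t\ge\rho_t$. List these times. Select the latest time $t$ on the list, delete all listed $s\le t$ with $|X_s-X_t|<\rho_t$, and repeat until the list is empty. Since $R_t\ge\rho_t>0$, each round deletes $t$ and at most $k_t-1$ other times.

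Let $s<t$ both be selected and put $D=|X_s-X_t|$. Then $\rho_t\le D$. Since $k_s\le k_t$, also
\[
\rho_s\le r_{m_t}(X_s)\le\rho_t+D\le2D.
\]
The balls $B(X_t,\rho_t/8)$ of the selected times are therefore disjoint. By (\ref{good}) and (\ref{mass}), each has measure at least $m_t/L=k_t/(\epsilon n)$. So the sum of $k_t$ over the selected times is at most $\epsilon n$, as required.

\step3: If $t$ is spoiled, $X_t\in G_n$ and $R_t<\rho_t$, then $X_t$ lies in
\[
U_{t,n}:=\big\{x\in G_n:\ \#\{i\in S_t:X_i\in B(x,r_{m_t}(x))\}>\epsilon k_t\big\},
\]
a set determined by $X_1,\dots,X_{t-1}$. For each $x\in U:=\bigcup_tU_{t,n}$ choose $t=t(x)$ with $x\in U_{t,n}$, and let $B_x=B(x,r_{m_t}(x))$. Write $5B_x$ for the concentric ball of five times the radius. By (\ref{good}) and (\ref{mass}),
\[
\nu(5B_x)<Lm_t=\frac{LMk_t}{n}\le\frac{LM}{\epsilon n}\,\#\{i\in S_n:X_i\in B_x\}.
\]
The radii are positive and bounded. By the Vitali covering lemma, there are countably many disjoint balls $B_x$ whose dilates $5B_x$ cover $U$. Hence
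\[
\nu(U)\le\frac{LM|S_n|}{\epsilon n}\le2\eta .
\]
By (\ref{dev}), a.s.\ for large $n$ there are at most $\epsilon n$ times of this kind.

\step4: Let $a\in F$. At each visit $t$ to $a$ after the first $k_n$ visits, $\cN_t$ consists of the $k_t$ preceding visits to $a$. Among these later visits select the latest spoiled one $t$, delete it together with the $k_t-1$ visits before it, and repeat. The sets $\cN_t$ of the selected times are disjoint, also across different atoms, and each contains more than $\epsilon k_t$ elements of $S_n$. So the number of spoiled times with $X_t\in F$ is at most $|F|k_n+|S_n|/\epsilon\le\epsilon n+o(n)$.

Finally, $\nu((G_n\cup F)^c)\le2\eta$, so by (\ref{dev}) at most $\epsilon n$ times have $X_t\notin G_n\cup F$ for large $n$. Adding the times before $\epsilon n$, at most $5\epsilon n+o(n)$ times up to $n$ are spoiled. Thus $\sum_{t\le n}W_t(S_t)\le6\epsilon n+o(n)$ a.s., and $\epsilon$ was arbitrary.\qed

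The next lemma is a time-averaged form of Stone's criterion. Lusin's theorem is used as in the i.i.d.\ argument of~\cite{ckp}.

\begin{lemma}\label{lem_stone}
Let $\nu$ dominate $\{\mu_i\}$ on average. Let $\cN_t\subseteq\{1,\dots,t-1\}$ be any sets, determined by $X_1,\dots,X_t$, that satisfy (S1) and the following.
\begin{enumerate}
\item[(S2)] For every $\gamma>0$, the times $t$ with $|X_i-X_t|>\gamma$ for some $i\in\cN_t$ have density zero a.s.
\item[(S3)] For every $q$, the times $t$ with $|\cN_t|\le q$ have density zero a.s.
\end{enumerate}
Then $Z_t=\sum_iW_t(\{i\})Y_i$ is strongly consistent for all stable responses.
\end{lemma}

\emph{Proof of Lemma~\ref{lem_stone}}: Put $\xi_i=Y_i-h_i(X_i)$ and write $Z_t-h_t(X_t)=b_t+v_t$, where
\[
b_t:=\sum_iW_t(\{i\})h_i(X_i)-h_t(X_t),\qquad v_t:=\sum_iW_t(\{i\})\xi_i.
\]
Both terms are bounded by $2$ in absolute value. So it suffices to show that the Ces\`aro averages of $|b_t|$ and $|v_t|$ tend to zero a.s. Fix $\epsilon>0$ and take $\delta\le\epsilon$ from (S1).

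By Lusin's theorem there is a compact set $K$ with $\omega(\nu(K^c))\le\delta$ such that $h|_K$ is continuous. Choose $\gamma>0$ so that $|h(x)-h(y)|\le\epsilon$ for $x,y\in K$ with $|x-y|\le\gamma$. Call $i$ \emph{bad} if $X_i\notin K$ or $|h_i(X_i)-h(X_i)|>\epsilon$. Indices of the second kind have density zero a.s., by (\ref{stable}), Markov's inequality and the strong law. So the bad indices have upper density at most $\delta$ a.s. Let $S_t$ be the set of bad indices below $t$. If $t$ is not bad, $\cN_t\neq\emptyset$, and all neighbours are within distance $\gamma$, then $|b_t|\le3\epsilon+2W_t(S_t)$. Hence (S1)--(S3) give
\[
\limsup_n\frac1n\sum_{t\le n}|b_t|\le7\epsilon\quad\text{a.s.}
\]

For the noise we mark the observations that have been used too often:
\[
S'_t:=\Big\{i:\sum_{s<t}W_s(\{i\})>1/\delta\Big\}.
\]
This is a marking with $|S'_t|\le\delta t$. Put $v'_t=\sum_{i\notin S'_t}W_t(\{i\})\xi_i$, so that $|v_t-v'_t|\le2W_t(S'_t)$. Condition on the whole sequence $\{X_i\}$. The $\xi_i$ are then independent and centred, so the conditional mean of $|v'_t|$ is at most $2\max(1,|\cN_t|)^{-1/2}$. By (S3), the conditional mean of $\sum_{t\le n}|v'_t|$ is $o(n)$.

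The coefficients of any one $\xi_i$ in $v'_1,v'_2,\dots$ sum to at most $1+1/\delta$. By McDiarmid's bounded differences inequality, $\sum_{t\le n}|v'_t|$ exceeds its conditional mean by $n^{2/3}$ with probability at most $\exp(-c_\delta n^{1/3})$, where $c_\delta>0$. So this sum is $o(n)$ a.s., and (S1) gives $\limsup_nn^{-1}\sum_{t\le n}|v_t|\le2\epsilon$ a.s. Now let $\epsilon\to0$ along a sequence.\qed

\emph{Proof of Theorem~\ref{thm_main}}: For the positive statements, Lemma~\ref{lem_inf} gives (S1), and (S3) holds since $k_n\to\infty$. For (S2) we count as in~\cite{kp}. Split a large ball $B$ into $J$ sets of diameter at most $\gamma$. Once such a set holds $k_n$ points, each further point arriving in it up to time $n$ has all its neighbours within distance $\gamma$. This leaves at most $Jk_n=o(n)$ exceptional times in $B$, and the times outside $B$ have upper density at most $\omega(\nu(B^c))$, which is as small as we like. Lemma~\ref{lem_stone} now gives (b) under either set of hypotheses. Clearly (b) implies (c).

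It remains to show that (c) fails when (\ref{dip}) fails and $\{k_n\}$ is admissible. As in~\cite{bla}, the errors will come from points that approach a few misleading observations from afar. There the approach is produced by dependence. We produce it with independent points, by sorting them according to the local scale $r_m$.

Let $\nu_c$ be the restriction of $\nu$ to the non-atoms. An atom of mass at least $m$ is not in $E(L,m)$. So there is $c\in(0,1)$ with
\begin{equation}\label{fail}
\limsup_{m\downarrow0}\nu_c(E(L,m))>c\qquad\text{for every }L\ge1.
\end{equation}
Put $\kappa=81^d$, $a=48\kappa$ and $L_j=2^{j+3}a/c$. We define laws $\mu_t\ll\nu$ in stages $j=1,2,\dots$. In describing stage $j$ we write $L=L_j$, and $n_0$ for the last time of the previous stage, with $n_0=0$ if $j=1$.

\step1 (two separated approximations of $\nu$): Partition $\R^d$ into cells of two kinds: the single atoms, and the dyadic cubes of side $2^{-j}$ with the atoms removed. Keep finitely many cells of positive measure, of total measure at least $1-c2^{-j-1}$. Let $p_Q$ be the measure of a kept cell $Q$ divided by this total, so that $\nu(Q)\le p_Q\le2\nu(Q)$.

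If $Q$ is an atom, put $Q^0=Q^1=Q$. Otherwise split $Q$ into two parts of equal measure, and use inner regularity to find disjoint compact sets $Q^0,Q^1\subseteq Q\cap\operatorname{supp}\nu$, each of measure at least $(1/2-c/8)\nu(Q)$. For $i=0,1$, let $K^i$ be the union of the sets $Q^i$ over the non-atomic cells, and let $\pi^i:=\sum_Qp_Q\,\nu(\cdot\mid Q^i)$. Then
\begin{equation}\label{pis}
\pi^i\le6\nu,\qquad \pi^i\ge\nu\ \text{ on }K^i,\qquad \nu_c\big((K^0\cup K^1)^c\big)\le c/2.
\end{equation}

The compact set $K^0\cup K^1$ contains no atom of any earlier $\mu_t$. We may therefore choose $\gamma>0$, smaller than the distance between any two distinct sets of the form $Q^i$, such that
\begin{equation}\label{old}
\sum_{t\le n_0}\mu_t(B(x,\gamma))\le1/4\qquad\text{for all }x\in K^0\cup K^1.
\end{equation}
As $K^0\cup K^1$ is a compact subset of $\operatorname{supp}\nu$, the radius $r_m$ tends to zero uniformly on it. By (\ref{fail}) we can choose $m$ so small that $Lm<1$, $10r_m<\gamma$ on $K^0\cup K^1$,
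\[
n=n_j:=\max\{t:k_t>amt\}>n_0,
\]
and the set $E:=E(L,m)$ has $\nu_c(E)>c$. The maximum exists because $k_t/t\to0$. By monotonicity of $k_t$,
\begin{equation}\label{krange}
amn<k_t\le3amn\qquad\text{for }n<t\le3n,
\end{equation}
and $k_t\le amt<t$ in this range. By (\ref{pis}), after exchanging the superscripts $0$ and $1$ if necessary, $\nu(E\cap K^1)\ge c/4$.

\step2 (the misleading sets): Let $r=r_{Lm}$, which is bounded away from zero on $K^1$. Select $z\in K^1$ with $r(z)$ at most twice the infimum of $r$ on $K^1$. Delete every $x\in K^1$ for which $B(x,r(x))$ meets $B(z,r(z))$, and repeat on what remains. The selected balls are disjoint and have measure at least $Lm$. So the procedure exhausts $K^1$ after $J\le1/(Lm)$ rounds.

In each selected ball choose a Borel set $H_z$ with $\nu(H_z)\ge m$ and $\nu_c(H_z)\le m$. The whole ball will do if its $\nu_c$-measure is at most $m$; otherwise take a set of non-atoms of measure $m$. If $x$ was deleted by $z$, then $r(z)\le2r(x)$, and so $H_z\subseteq B(x,5r(x))$. Consequently
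\begin{equation}\label{near}
\text{for every }x\in E\cap K^1,\text{ the ball }B(x,10r_m(x))\text{ contains some }H_z.
\end{equation}
Let $H$ be the union of the sets $H_z$ over all stages, and put $Y_t=\ind(X_t\in H)$. Then $\nu_c(H)\le\sum_j1/L_j\le c/8$.

\step3 (the laws): Stage $j$ occupies the times $n_0<t\le3n$, which are of three types.
\begin{itemize}
\item \emph{Planting times.} Starting at time $n+1$, use each law $\nu(\cdot\mid H_z)$ exactly $k_{3n}$ times. By (\ref{krange}) this takes $Jk_{3n}\le3an/L\le2^{-j}n$ steps.
\item \emph{Waiting times.} At all other times in $(n_0,2n]$, use $\pi^0$.
\item \emph{Sorted times.} For each cell write $\nu(\cdot\mid Q^1)=n^{-1}\sum_{u=1}^n\lambda_{Q,u}$, where $\lambda_{Q,u}$ is a probability measure carried by $\{q_{Q,u}\le r_m\le q_{Q,u-1}\}$ and $q_{Q,0}\ge\dots\ge q_{Q,n}$. To do this, cut at the quantiles of $r_m$ and split level sets proportionally. At time $2n+u$, use $\sum_Qp_Q\lambda_{Q,u}$.
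\end{itemize}
Each waiting law is at most $6\nu$. The planting laws of the stage sum to at most $(k_{3n}/m)\nu\le3an\nu$, since the $H_z$ are disjoint. The sorted laws sum to $n\pi^1\le6n\nu$. Planting and sorted times come after $n_j$, and $n_{j+1}>3n_j$. Hence $\bar\mu_N\le(6+2(3a+6))\nu$ for all $N$.

The planting times have density zero. Every other law of stage $j$ gives mass $p_Q$ to each kept cell $Q$, and these cells have diameter at most $2^{-j}\sqrt d$. So $\int g\,d\bar\mu_N\to\int g\,d\nu$ for all bounded uniformly continuous $g$. Such functions are dense in $L^1(\nu)$, and $\bar\mu_N\le C\nu$. Therefore $\bar\mu_N\to\nu$ setwise, and the hypotheses of (c) hold.

\step4 (the errors): Let $t=2n+u$ be a sorted time. Condition on $X_t=x$, where $x\in(E\cap K^1)\setminus H$, say $x\in Q^1$ with $q_{Q,u}\le r_m(x)\le q_{Q,u-1}$. Then $Y_t=0$, and by independence the law of the past is unchanged. By (\ref{near}), the ball $B=B(x,10r_m(x))$ holds at least $k_t$ planted points. So all $k_t$ neighbours lie in $B$.

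We bound the number of earlier points in $B$ with label $0$. By (\ref{old}), the probability that $B$ holds a point of an earlier stage is at most $1/4$. In the present stage, planted points have label $1$, and waiting points avoid $B$ by the choice of $\gamma$. An earlier sorted point in $B$ must lie in $Q^1$, and hence a.s.\ in
\[
D:=\{y\in B:r_m(y)\ge r_m(x)\}.
\]
Cover $B$ by $\kappa$ balls of radius $r_m(x)/4$. If one of them contains $y\in D$, it lies in $B(y,r_m(y)/2)$ and has measure less than $m$. So $\nu(D)\le\kappa m$. By (\ref{krange}), the expected number of earlier sorted points in $B$ is at most
\[
n\pi^1(D)\le6\kappa mn=amn/8<k_t/8.
\]
By Markov's inequality, this number reaches $k_t/2$ with probability at most $1/4$. Thus $Z_t>1/2$ with conditional probability at least $1/2$. Summing over $u$ and using (\ref{pis}),
\begin{equation}\label{errors}
\frac1{3n}\sum_{t\le3n}\mathbb P(Z_t>1/2,\ Y_t=0)\ge\frac16\,\pi^1\big((E\cap K^1)\setminus H\big)\ge\frac c{48}.
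\end{equation}
This holds at the end of every stage, so (c) fails.\qed

\emph{Proof of Theorem~\ref{thm_dens}}: Let $\nu$ be the standard Gaussian measure, which is pointwise doubling. Put $A_{n,M}=\{\bar f_n>M\}\cup\{|x|>M\}$. The Gaussian density is bounded below on $B(0,M)$, so there is a constant $C_M$ with
\[
\bar\mu_n(A)\le\bar\mu_n(A_{n,M})+C_M\nu(A)
\]
for all $n$ and $A$. Hence (i) gives $\Delta=0$, and (ii) follows from Theorem~\ref{thm_main}. Clearly (ii) implies (iii).

If (i) fails, then $\Delta>0$, because $\nu(A_{n,M})\le1/M+\nu(|x|>M)$ for every $n$. For noiseless binary responses, thresholding a regressor at $1/2$ gives a classifier whose error probability is at most four times the mean squared error. The lower bound in Theorem~\ref{thm_class}(b), whose proof does not use the present theorem, then rules out (iii).\qed

\begin{remark}\rm
The condition $k_n\to\infty$ was needed only to average the noise. For noiseless responses $Y_i=h(X_i)$, both theorems therefore hold also for fixed $k$, and in particular for the $1$-NN rule.
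\end{remark}

For i.i.d.\ data it is enough that $k_n\to\infty$ and $k_n/n\to0$. For inhomogeneous data these two conditions do not suffice.

\begin{proposition}\label{prop_mono}
There are densities $f_i$ on $[0,4]$ with $\bar f_n\le1$ for all $n$, integers $k_n\to\infty$ with $k_n/n\to0$, and noiseless binary responses for which the $k$-NN regressor is not consistent.
\end{proposition}

\emph{Proof of Proposition~\ref{prop_mono}}: We again work in stages. Let stage $j$ start after time $n_0$, and put $b=2^{j+3}$ and $\theta=4^{-b-1}$. The \emph{pattern} of an interval $I$ of length $\ell$ and midpoint $z$ consists of the $b$ intervals
\[
I_1=[z-\theta\ell,z),\qquad I_i=[z+4^{-i}\ell,\ z+4^{-i}\ell+\theta\ell),\quad 2\le i\le b.
\]
If $x\in I_i$ with $i\ge2$, then $B(x,2\cdot4^{-i}\ell)$ lies in $I$, contains $I_1$, and misses $I_2,\dots,I_{i-1}$.

For $g=0,1,\dots$, the part of $[0,1)$ not covered by patterns of earlier generations is a union of grid intervals of length $\theta^g$. The patterns of these intervals form generation $g$. Each generation covers the fraction $b\theta$ of what remains, and we stop once length at least $1/2$ is covered. The intervals $I_1$ of the stage have total length at most $1/b$. Let $H$ be their union over all stages, which has length at most $1/8$, and put $Y_t=\ind(X_t\in H)$.

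Choose $N$ so that, for every generation used, $q_g:=N\theta^{g+1}$ is a multiple of $4$ and is at least $8(n_0+j)$. First draw $N$ uniform points from $[3,4]$, with $k_t=\lceil\sqrt t\,\rceil$. Then go through the generations in increasing order, one pattern at a time. For a pattern of generation $g$, draw $q_g$ uniform points from each of $I_1,\dots,I_b$ in this order, with $k_t=q_g$. In this second phase $k_t\ge j$ and $k_t/t\le\theta$, and the densities sum to at most $N$. So $k_t\to\infty$, $k_t/t\to0$ and $\bar f_n\le1$. The stage ends by time $3N$.

Consider one of the first $q_g/4$ draws from $I_i$, with $i\ge2$. The ball described above holds $q_g$ points of $I_1$ and at most $q_g/4+n_0<q_g/2$ other earlier points. So $Z_t>1/2$. The expected number of such draws that fall outside $H$ is at least $(N/4)(1/2-1/8)$. Hence the average squared error at the end of each stage is at least $1/128$.\qed

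\section{Classification of Inhomogeneous Data}\label{sec_class}

Now let $Y_i\in\{0,1\}$. A classification rule, possibly randomized, produces a prediction $\widehat Y_t$ from $(X_i,Y_i)_{i<t}$ and $X_t$. We compare its average error with that of the Bayes classifiers for the individual times:
\[
T_n:=\frac1n\sum_{t=1}^n\mathbb P(\widehat Y_t\ne Y_t),\qquad
L_n^*:=\frac1n\sum_{t=1}^n\int\min(h_t,1-h_t)\,d\mu_t.
\]
If $\widehat Y_t=\ind(Z_t>1/2)$, the excess error at time $t$ is at most $2\E|Z_t-h_t(X_t)|$~\cite[Theorem~2.2]{dev}. Together with (\ref{errors}), this shows that Theorem~\ref{thm_main} also characterizes when the $k$-NN majority vote satisfies $T_n-L_n^*\to0$.

The \emph{window rule}, used for classification in~\cite{gan}, takes a majority vote over
\[
\cN_t=\{i<t:|X_i-X_t|\le s_t\}.
\]
We assume that $s_n$ decreases to zero, $ns_n^d\to\infty$ and $\inf_ns_{2n}/s_n>0$.

\begin{theorem}\label{thm_class}
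Let $\nu$ be any probability measure on $\R^d$, and let $\Delta$ be as in (\ref{omega}).
\begin{enumerate}[(a)]
\item If $\Delta=0$, then the window rule satisfies $T_n-L_n^*\to0$ for all stable labels.
\item Suppose that each $\mu_i$ is atomless and absolutely continuous with respect to $\nu$. Then
\[
\inf_{\rm rules}\ \sup_{\rm stable\ labels}\ \limsup_n\,(T_n-L_n^*)=\frac\Delta2,
\]
where the rules may depend on $\{\mu_i\}$. The lower bound holds already for noiseless binary labels.
\end{enumerate}
\end{theorem}

Part (b) applies to every sequence of atomless laws, since one can take $\nu=\sum_i2^{-i}\mu_i$. Part (a) separates two rules that are both universally consistent for i.i.d.\ data. On the sequence built from Example~\ref{ex}, the window rule attains the Bayes error and the $k$-NN rule does not. With $\mu_i=\nu$ for all $i$, part (a) also removes the hypothesis $\mathbb P(h(X)=1/2)=0$ from the classification theorem of~\cite{gan}.

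\medskip
\emph{Proof of Theorem~\ref{thm_class}}: Step 1 proves (a). Steps 2 and 3 prove the two bounds in (b). They are quantitative versions of two arguments of Hanneke~\cite{han,han2}: random labels on a partition, and aggregation of a countable family of predictors.

\step1: We check the hypotheses of Lemma~\ref{lem_stone}. Property (S2) holds since $s_t\to0$. Tile $\R^d$ by cubes of diameter $s_n$. A fixed ball meets $O(s_n^{-d})=o(n)$ cubes, and each cube contributes at most $q+1$ times $t\le n$ with $|\cN_t|\le q$. The visits outside a large ball have small upper density, so (S3) follows.

For (S1), fix $\epsilon\in(0,1)$. There is $C=C(\epsilon)$ with $s_n\le s_t\le Cs_n$ for $\epsilon n\le t\le n$. For a cube $Q$, let $\alpha(Q)$ be the number of visits to $Q$ up to time $n$. Let $\beta(Q)$ be the number of $i\in S_n$ with $X_i$ within distance $Cs_n$ of $Q$. Then $\sum_Q\beta(Q)\le C'|S_n|$, where $C'$ depends only on $C$ and $d$. At a visit $t\in[\epsilon n,n]$ to $Q$ that is not among the first $\lfloor\epsilon\alpha(Q)\rfloor$,
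\[
W_t(S_t)\le\frac{\beta(Q)}{\max(1,\lfloor\epsilon\alpha(Q)\rfloor)}\le\frac{2\beta(Q)}{\epsilon\alpha(Q)}.
\]
Hence $\sum_{t\le n}W_t(S_t)\le2\epsilon n+2C'|S_n|/\epsilon$. This gives (S1), and (a) follows.

\step2: We have $\omega(\delta)\ge\Delta$ for every $\delta>0$, and $\bar\mu_n\ll\nu$ for every $n$. So we can choose inductively times $n_1<n_2<\cdots$ and Borel sets $A_j$ with
\[
\bar\mu_{n_j}(A_j)\ge\Delta-2^{-j},\qquad \bar\mu_{n_i}(A_j)\le2^{-j}\quad\text{for }i<j.
\]
The sets $A'_j=A_j\setminus\bigcup_{l>j}A_l$ are disjoint, and $\bar\mu_{n_j}(A'_j)\ge\Delta-2^{1-j}$.

The $X_i$ are a.s.\ distinct, since they are independent with atomless laws. Cut $A'_j$ by a grid so fine that two of $X_1,\dots,X_{n_j}$ share a piece with probability at most $2^{-j}$. Form a random set $H$ by including each piece of each $A'_j$ independently with probability $1/2$, and let $Y_t=\ind(X_t\in H)$, so that $L_n^*=0$.

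At the first visit to a piece, any rule errs with probability $1/2$. Averaging over $H$ therefore gives $\E_HT_{n_j}\ge(\Delta-3\cdot2^{-j})/2$. By Fatou's lemma applied to $1-T_{n_j}$, we get $\E_H\limsup_nT_n\ge\Delta/2$. So for each rule some fixed $H$ has $\limsup_nT_n\ge\Delta/2$.

\step3: Let $\phi_t=d\mu_t/d\nu$ and $\bar\phi_t=t^{-1}\sum_{i\le t}\phi_i$. Let $\mathcal G$ be a countable $L^1(\nu)$-dense family of $[0,1]$-valued Borel functions. For an integer $M\ge1$ and $g\in\mathcal G$, define a predictor as follows. At time $t$ it tosses a fair coin if $X_t\in C_t:=\{\bar\phi_t>M\}$, and otherwise outputs $\ind(g(X_t)>1/2)$. Its excess error at time $t$ is at most
\[
\tfrac12\mu_t(C_t)+2\int_{C_t^c}|h_t-g|\,d\mu_t.
\]
By considering the last $t\le n$ with $x\notin C_t$, we see that $\sum_{t\le n}\phi_t(x)\ind(x\notin C_t)\le Mn$. For $\epsilon n\le t\le n$, the set $C_t$ is contained in $\{\bar\phi_n>\epsilon M\}$, which has $\nu$-measure at most $1/(\epsilon M)$. In (\ref{stable}) we may take $h$ with values in $[0,1]$. It follows that this predictor satisfies
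\[
\limsup_n(T_n-L_n^*)\le\frac\epsilon2+\frac12\,\omega\Big(\frac1{\epsilon M}\Big)+2M\int|h-g|\,d\nu.
\]
Choosing $\epsilon$, then $M$, then $g$, we make the right side as close to $\Delta/2$ as we like.

It remains to combine these countably many predictors. Enumerate them, and on the block $2^j\le t<2^{j+1}$ run the randomized exponential weights rule over the first $j+1$. On any label sequence, its expected number of mistakes in the block exceeds that of each of these predictors by at most $\sqrt{2^{j-1}\log(j+1)}$~\cite[Theorem~2.2]{cbl}. The resulting rule makes, in expectation, at most $o(n)$ more mistakes than any fixed predictor. It therefore has $\limsup_n(T_n-L_n^*)\le\Delta/2$ for all stable labels.\qed

\section{Applications and Future Directions}\label{sec_conc}

We return to the two wireless problems proposed in~\cite{gan}.

\subsection*{Regression Application}
A new node estimates the transmit power it needs from the powers of its nearest neighbours. Walls and other obstacles make the power map discontinuous, and Theorem~\ref{thm_dens} allows any bounded measurable map.

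The theorem also covers systematic surveys. Suppose that in round $j$ a probe visits the $4^j$ squares of side $2^{-j}$ in the unit square, in any prescribed order, and takes one measurement at a uniform point of each. The individual densities are not uniformly integrable, and their averages do not converge uniformly. So the hypotheses of~\cite{gan} fail, as does the domination at every time required in~\cite{ds,bsd}. But $\bar f_n\le16/3$ for all $n$, and hence $k$-NN regression is strongly consistent. If nodes also lie along roads or at fixed sites, the natural reference measure is a mixture of area, length and point masses. Such a measure is pointwise doubling, so Theorem~\ref{thm_main} applies whenever it dominates the laws on average.

\subsection*{Classification Application}
In a cognitive radio network, a new user decides from earlier reports whether it would disturb the licensed user. For atomless location laws, Theorem~\ref{thm_class} gives the worst-case cost of changing user locations. If a fraction $\Delta$ of the users concentrates on ever smaller sets, the best guarantee over all interference maps is an excess error of $\Delta/2$. If $\Delta=0$, a vote among the users within a shrinking radius attains the Bayes error.

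\subsection*{Future Directions}
Theorem~\ref{thm_main} identifies the good measures for every regular $\{k_n\}$. The measures that are good for all admissible sequences at once lie between the pointwise doubling measures and those that are doubling in probability, and we do not know their exact description. Unbounded responses and rates of convergence are also left open.

\end{document}
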